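\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}
\newcommand{\op}[1]{\textup{\texttt{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\rel}{\mathrm{rel}}

\begin{document}

\title{Concurrent Garbage Collection in Constant Expected Time\\ and Near-Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blelloch and Wei showed that $P$ processes can maintain reference counts with expected constant overhead while delaying only $O(P^2)$ decrements. This does not bound memory, since one decrement can stand for a large dead structure. For a program with at most $L$ live objects, the best memory bound we know for a constant-time multiprocessor collector depends on the depth of the heap, and is $\Theta(PL)$ in the worst case. We show that for large $L$ the factor $P$ is unavoidable for constant-time collectors that reclaim by cascading decrements.

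We then give a collector that avoids it. For fixed-size objects, a constant number of local references per process, and a known bound $L$, it uses $O(L\log P\log\log P)+P^{O(1)}$ words on heaps of any shape and depth. It is wait-free and needs only single-word read, write and CAS. Allocation takes expected constant time, including all the work of collection, and the other operations take worst-case constant time. The main ingredient is a parallel algorithm for directed reachability on $Q$ processors. On graphs of size at least a fixed polynomial in $Q$, it does linear expected work whenever at most a $1/(\log Q\log\log Q)$ fraction of the graph is reachable. Both polynomials have large degree, so the bounds are of asymptotic interest.
\end{abstract}

\section{Introduction}

An automatic memory manager should make every operation fast and keep memory close to the amount of live data. On one processor, with fixed-size objects, both goals were reached long ago. Lazy reference counting~\cite{Weiz63} (for acyclic heaps) and incremental tracing~\cite{Baker78} take $O(1)$ time per operation and $O(L)$ space, where $L$ bounds the number of live objects. This paper asks how close $P$ asynchronous processes can come to these bounds.

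Blelloch and Wei~\cite{BW20rc} removed one obstacle, the race between reading a reference and destructing its target. Their acquire-retire interface gives reference counting with expected constant overhead and $O(P^2)$ delayed decrements (see also~\cite{ABW21}). These bounds do not charge for the cascade of deletions that a decrement can start, or for the memory waiting behind a delayed decrement.

Once these costs are counted, a second obstacle appears. A long list can only be followed by one process at a time, and meanwhile all $P$ processes can allocate. Reference counting falls behind when the list is dead, and tracing falls behind when it is live. The real-time collector of Blelloch and Cheng~\cite{BC99} accordingly needs $O(L+PD)$ space on a heap of depth $D$, and $D$ can be $\Theta(L)$.

We remove the dependence on depth. A \emph{managed heap} (Definition~\ref{def:heap}) lets processes create objects with \op{new}, and load, store and CAS pointers to them. The program never frees or retires anything, and it may build any graph.

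\begin{result}[Garbage Collection]\label{res:gc}
Suppose that objects have a fixed size, each of $P$ processes has $O(1)$ local references, and a bound $L$ on the number of live objects is known. Then a linearizable managed heap can be implemented with:
\begin{enumerate}
\item $O(1)$ worst-case time for every operation except \op{new},
\item $O(1)$ expected and $O(P^3)$ worst-case time for \op{new}, including all collection work,
\item $O(L\log P\log\log P)+P^{O(1)}$ space in every execution, and
\item single-word read, write and CAS, and private coin flips.
\end{enumerate}
\end{result}

When $L$ exceeds a fixed polynomial in $P$, this lowers the space factor from $P$ to $\log P\log\log P$. We know of no earlier constant-time collector with a factor of $o(P)$ on all heaps, even for synchronous processors. The degree of our additive term is very large, and we have not tried to reduce it.

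Better scheduling of decrements cannot give such a bound. Call a collector \emph{cascading} if it discovers a dead object only after processing the objects that point to it (Section~\ref{sec:rc}). Eager, lazy and deferred reference counting all work this way.

\begin{result}[Reference Counting]\label{res:rc}
Suppose a cascading collector takes at most $u$ time per operation, and at most $tm$ expected total time on executions of at most $m$ operations. For every $L\ge P^2u$, an adversary that keeps at most $L$ objects live, and builds only singly linked lists, can make it hold $\Omega(PL/t)$ objects in expectation.
\end{result}

Our collector instead copies the heap graph and runs a parallel reachability algorithm on the copy. Fineman~\cite{Fineman18} and Jambulapati, Liu and Sidford~\cite{JLS19} gave such algorithms with nearly linear work. They do not suffice for constant time. They spend polylogarithmic work on every node, dead or live, so enlarging the heap does not reduce the cost per reclaimed object. We need an algorithm whose overhead is charged to the \emph{reachable} nodes, even though it does not know which nodes these are.

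\begin{result}[Parallel Reachability]\label{res:reach}
There is a constant $c$ for which the following holds. Consider a directed graph with $n\ge Q^c$ nodes and out-degree at most two, in which $\ell$ nodes are reachable from a given set of sources. An arbitrary-CRCW PRAM with $Q\ge2$ processors can find these nodes, with no chance of error, using:
\begin{enumerate}
\item $O(n+\ell\log(2n/\ell)\log Q)$ expected work, where work is $Q$ times the running time,
\item memory linear in $n$ plus the work, and
\item $Q^{O(1)}\log n$ random bits.
\end{enumerate}
\end{result}

The work is $O(n\log Q)$ for every $\ell$, and $O(n)$ when $\ell\le n/(\log Q\log\log Q)$. The new idea is a peeling step. With linear work, it separates the graph into shallow parts and \emph{regions}, in such a way that the regions containing a reachable node have small total size. Only those regions need the expensive treatment.

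\paragraph{Model and Assumptions.}
There are $P\ge4$ asynchronous processes, any of which may crash, and a sequentially consistent shared memory. A word is wide enough for an address. Time counts local and shared instructions, and space counts local and shared words. Memory is initialized before the execution. The bound $L$ is required to hold in every linearization~\cite{HW90}. Logarithms are base two.

The adversary chooses the operations and the schedule, and sees every coin already flipped. The expected time bound means that for every $m$, the $m$th call of \op{new} to start takes $O(1)$ expected time. A call starts when it first accesses a shared object. For a call that the adversary singles out after seeing the coins, only the worst-case bound applies. Safety and space never depend on the coins.

\section{Managed Heaps}\label{sec:heap}

\begin{definition}[Managed Heap Specification]\label{def:heap}
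An object has two pointer fields and $O(1)$ data words. Each process has $O(1)$ local references, one of which permanently names a common root object. A process can apply these atomic operations to its own references $r,r',s$ and a field $f$.
\begin{itemize}
\item \op{new}$(r)$ makes $r$ name a fresh object with null fields.
\item \op{load}$(r,s,f)$ sets $r$ to $s.f$, and \op{copy}$(r,s)$ sets $r$ to $s$.
\item \op{store}$(s,f,r)$ sets $s.f$ to $r$.
\item \op{cas}$(s,f,r,r')$ sets $s.f$ to $r'$ if it equals $r$, and reports whether it did.
\end{itemize}
Null may be used as a value. A process may also compare its references and access the data of the objects they name. An object is \emph{live} if it is reachable from a local reference, and \emph{dead} otherwise.
\end{definition}

A dead object stays dead, and its fields never change again.

\subsection{Related Collectors}

Siebert~\cite{Siebert08} and Barabash and Petrank~\cite{BP10} study how deep heaps limit parallel tracing. The latter also experiment with shortcut pointers and speculative tracing, as heuristics without worst-case bounds. Boehm~\cite{Boehm04} shows that lazy reference counting wastes space when objects vary in size. That effect is sequential and differs from Result~\ref{res:rc}. Lock-free tracing collectors~\cite{HM92,CP15} tolerate stalled processes but do not give constant time per operation.

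Our concurrent machinery adapts known ideas. Allocations pay for collection as in~\cite{Baker78}. Loads announce their result by atomic copy, as in acquire-retire~\cite{BW20rc}. Processes simulate a PRAM with idempotent tasks, as in work on the Write-All problem~\cite{KS92}, and obtain shared coins by voting~\cite{AH90,BR91}.

\subsection{Implementing a Managed Heap}

We use three linearizable constructions of Blelloch and Wei. Each takes $O(1)$ worst-case time per operation and uses pointer-width read, write and CAS.
\begin{itemize}
\item \emph{Cells} of $O(1)$ words support load-linked (LL), validate (VL) and store-conditional (SC). With $O(1)$ links per process, $M$ cells take $O(M+P^2)$ space~\cite{BW20llsc}. A link is an announcement slot, and is dropped by clearing the slot. A successful SC takes effect at one CAS, so the execution so far determines the contents of every cell.
\item \emph{Destinations} are single-writer registers whose writer can also atomically copy any memory word into them (\op{swcopy}). $M$ of them take $O(M+P^2)$ space~\cite{BW20llsc}.
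\item An \emph{allocator} over $N$ fixed-size slots supports \op{allocate} and \op{free} with $O(P^2)$ extra space, provided at most $N-\Theta(P^2)$ slots are in use~\cite{BW20alloc}.
\end{itemize}

Let $Q$ be the power of two in $[P^3,2P^3)$. The heap has
\[
N=\lceil 4L\log P\log\log P\rceil+P^{c'}
\]
slots, for a sufficiently large constant $c'$. Besides its object and the allocator's words, a slot has two one-bit cells, \op{used} and \op{color}. Pointer fields are plain words, and local references are Destinations. A cell \op{Ctl} holds the collector's position in its program, the bit that currently means \emph{black}, and a \emph{rate}. The other color is \emph{white}. Initially all slots are black and only the root is used.

Figure~\ref{fig:ops} gives the operations that change a local reference. Each first tries to blacken the object it is about to let go. A \op{store} is a plain write and a \op{cas} is a plain CAS.

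Every process also owns a coroutine, its \emph{helper}, which runs the collector. A \emph{step} of a helper is one instruction or one complete operation of the three constructions. A helper counts as a separate process in these constructions, so it has its own links.

\begin{figure}[t]
\begin{lstlisting}
void touch(Obj* y) {
  if (y == null) return;
  bool c = LL(y->color);
  bool b = read(Ctl).black;
  if (c != b) SC(y->color, b); }

void load(r, s, f) { touch(r.read()); r.swcopy(&(s.read()->f)); }
void copy(r, s)    { touch(r.read()); r.write(s.read()); }

void new(r) {
  run the helper for read(Ctl).rate steps;
  Obj* y = allocate();  set the fields of y to null;
  touch(r.read());  r.write(y);        // y is created here
  LL(y->used);  SC(y->used, true); }
\end{lstlisting}
\caption{The operations that overwrite a local reference.}\label{fig:ops}
\end{figure}

\paragraph{Cycles.}
The collector repeats the following \emph{cycle}. It begins at a time $t_0$ by flipping the meaning of black, which makes every slot white.
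\begin{enumerate}
\item Copy all local references, then blacken the objects found. Let $t_1$ be the time this ends.
\item Copy all \op{used} bits, and then copy all pointer fields. This ends at $t_2$.
\item Repeat (1). This ends at $t_3$.
\item Copy all colors. A slot copied as used is an \emph{anchor} if it was copied as black, and a \emph{candidate} otherwise.
\item Let $G$ be the graph on the $N$ slots with the copied edges between candidates. Its sources are the candidates with a copied edge from an anchor. Find the nodes reachable from the sources, and \emph{condemn} the other candidates.
\item Clear the \op{used} bits of the condemned slots, then free these slots, then blacken every slot.
\end{enumerate}

\paragraph{Rounds.}
The helpers execute a cycle as a sequence of \emph{rounds}, each made of \emph{tasks}. A task has a target cell and a set of goal values. These depend only on \op{Ctl} and on cells that do not change during the round. Tasks with the same target have the same goal. To execute a task, a helper applies LL to the target. If the value is not a goal value, it produces one in $O(1)$ steps and applies SC once.

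Tasks are grouped into \emph{jobs}. An \emph{ordinary} round has at most $Q$ tasks, divided evenly among $P^2$ jobs. A \emph{voting} round has $J\ge P$ jobs of one task each, where $J$ is chosen below. Each job has a status cell, which is \emph{open}, \emph{taken} or \emph{done}. Each kind of round has its own status cells and its own parity bit in \op{Ctl}, so that ``done'' from the previous round of that kind reads as ``open''.

A helper applies LL to \op{Ctl} and makes two passes over the jobs. In the first, it tries once to take each open job with LL and SC. If it succeeds, it executes the job and marks it done before moving on. In the second pass, it executes every job that is not yet done and marks it done. Marking uses one LL, followed by one SC if the job is not already done. Finally the helper tries to advance \op{Ctl} with SC. After every read or LL it applies VL to \op{Ctl}, and starts over if this fails. Thus it acts only on values read during its round.

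\begin{lemma}\label{lem:round}
When a round ends, every target holds a goal value, and no SC issued for that round succeeds afterwards. Within a cycle, colors change only from white to black. In each round at most $P$ jobs are executed more than once. The helpers take $O(Q)$ steps in total during an ordinary round, and $O(PJ)$ during a voting round.
\end{lemma}

\begin{proof}
We prove the first two statements together by induction on time. Suppose \op{touch} gets $c$ from its LL and then reads $b\ne c$ during some cycle. At the end of that cycle the color is $b$, so some SC on it has succeeded since the LL. Hence the SC of \op{touch} can succeed only within that cycle, where it turns white to black. A helper's goal for a color is always black. Also, \op{new} never writes a \op{used} bit while it is a target, because slots are freed only after their bits have been cleared.

So during a round, every successful SC on a target moves it into its goal. After any complete execution of a task, the target is therefore in its goal: the helper saw it there, put it there, or lost to an SC that did. In the same way, no job is open after a complete first pass, and all jobs are done after a complete second pass. Thus all targets are in their goals when \op{Ctl} advances. A late SC follows an LL that saw a non-goal value or an unfinished job. The cell has changed since, so the SC fails.

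Each job is taken once. When the first helper begins its second pass, no job is open and each helper has at most one unfinished job. Only these at most $P$ jobs are executed again, at most $P$ times each. A helper left over from an earlier round starts over within $O(1)$ steps. A round with $j$ jobs of $w$ tasks therefore takes $O(jw+Pj+P^2w)$ steps, which gives both bounds.
\end{proof}

To copy a value that may be changing, one round sets a cell to $\bot$, and the next has the goal ``not $\bot$'' and produces its value by reading the source. To free a slot, a task resets the slot's condemned flag, and the helper whose SC succeeds calls \op{free}. Hence everything in a cycle except the search in (5) takes $O(N)$ steps.

Three ordinary rounds simulate one step of a $Q$-processor arbitrary-CRCW PRAM. The first puts each processor's next state and pending write in a second buffer. The second sets the addressed cells to $\bot$. The third performs the writes, with the goal ``not $\bot$''. A PRAM computation with work $W$ thus takes $O(W)$ steps.

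\paragraph{What a cycle collects.}
We now show that the copy is accurate enough, although it is not a snapshot.

\begin{lemma}\label{lem:black}
Suppose a local reference $r$ names $y$ at a time $s\in[t_0,t_2]$, and either $s\ge t_1$ or $r$ received $y$ after $t_0$. Then $y$ is black at $t_3$.
\end{lemma}

\begin{proof}
If $r$ keeps $y$ until $t_3$, then (3) blackens it. Otherwise $r$ is overwritten between $s$ and $t_3$, after a call of \op{touch}$(y)$. If that call began after $t_0$, it ran within the cycle, so it saw black, wrote black, or lost to an SC that wrote black. If it began earlier, then $s\ge t_1$ and $r$ named $y$ throughout $[t_0,t_1]$. In that case (1) blackened $y$.
\end{proof}

\begin{lemma}\label{lem:cycle}
A cycle condemns only dead objects. By its end, every object that was dead at $t_0$ has been condemned. At most $L$ nodes of $G$ are reachable from the sources.
\end{lemma}

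\begin{proof}
By induction, earlier cycles condemned only dead objects. Nothing is condemned during (1)--(4), so in this interval a slot holds at most one uncondemned object. We identify the slot with that object.

Suppose a candidate $z$ is live at $t_2$, and take a path to it from a local reference. By Lemma~\ref{lem:black}, the first object on the path is not a candidate. Let $x$ be the last such object. A pointer written during $[t_1,t_2]$ comes from a local reference, so by Lemma~\ref{lem:black} it does not point to a candidate. Hence every edge of the path from $x$ to $z$ was in place throughout $[t_1,t_2]$, and was copied. In particular $x$ had a non-null field at $t_1$, so its \op{new} had finished and it was copied as used. Thus $x$ is an anchor and $z$ is reachable in $G$. This proves the first statement.

Call an object \emph{recent} if it is live at $t_0$ or at some later time. Anchors are recent, since a slot turns black in (1)--(4) only if a local reference named it during the cycle. Suppose $x$ is recent and was copied as used, and a copied field of $x$ points to $y$. If $x$ was live when the field was read, so was $y$. Otherwise $x$ died after $t_0$, and the field already pointed to $y$ at the last moment $x$ was live. In both cases $y$ is recent. So every reachable node of $G$ is recent.

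An uncondemned object that was dead at $t_0$ is used and not recent. It is therefore an unreachable candidate, and is condemned. Finally, by Lemma~\ref{lem:black}, no candidate was created after $t_0$. So every recent candidate was live at $t_0$, and there are at most $L$ of them.
\end{proof}

\paragraph{Attempts and rates.}
By Lemma~\ref{lem:cycle} and Result~\ref{res:reach}, the search in (5) has expected work
\[
O(N+L\log(2N/L)\log Q)=O(N).
\]
An \emph{attempt} resets a workspace of $O(N)$ cells, generates the $s=Q^{O(1)}\log N$ random bits, and runs the search until it finishes or uses eight times this bound. Each bit is the majority of $J$ cells filled in one voting round, where $J$ is odd and a sufficiently large constant times $(Ps)^2$. The cells start at $\bot$, the goal is ``not $\bot$'', and a helper produces its value by flipping a coin. All the votes take $O(sJQ)=P^{O(1)}\log^3N=O(N)$ steps and $O(N)$ space.

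\begin{lemma}\label{lem:attempt}
Given the execution before it, an attempt fails with probability at most $1/4$.
\end{lemma}

\begin{proof}
Consider the first coin flipped for each voting task. These coins are fair and independent, and $G$ is fixed before any of them is flipped. Call their majorities the \emph{ideal} bits. By Markov's inequality, the search exceeds its budget on the ideal bits with probability at most $1/8$.

By Lemma~\ref{lem:round}, at most $P$ stored votes in a round differ from the first coins. So an actual bit differs from the ideal bit only if the first coins have a margin of at most $2P$. This has probability $O(P/\sqrt J)\le1/(8s)$. A union bound finishes the proof.
\end{proof}

The collector makes attempts $i=0,1,\dots,\log Q-1$ until one succeeds. Attempt $i$ runs at rate $\kappa2^i$, for a constant $\kappa$. If all attempts fail, one simulated processor searches $G$ sequentially, at rate $\kappa Q$. The parts of the cycle before and after the search run at rate $\kappa$. We call each of these at most $\log Q+3$ parts a \emph{stage}.

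\paragraph{Proof of Result~\ref{res:gc}.}
Each operation takes effect at its one write, CAS or \op{swcopy} on a field or local reference. By Lemma~\ref{lem:cycle}, no live object is freed. Hence the implementation is linearizable as long as the allocator has room, which we check next.

There is a constant $C$, independent of $\kappa$ and of $c'$ once $c'$ is large, such that the sequential search takes at most $CNQ$ steps and every other stage at most $CN$. A call of \op{new} starts when it reads the rate. All but $P$ of the calls that start in a stage do all their helping in it. So the number of calls that start in a cycle is at most
\[
\frac{CN}{\kappa}\Bigl(3+\sum_{i\ge0}2^{-i}\Bigr)+P(\log Q+3).
\]
Take $\kappa=40C$. For large $c'$ this is at most $N/4-P$, so a cycle creates at most $N/4$ objects.

By Lemma~\ref{lem:cycle}, a slot in use holds an object that was live at the start of the previous cycle, or was created since, or else the slot is in transit. At most $P$ slots are allocated but not yet created, and at most $P$ await a helper's call of \op{free}. So at most $L+N/2+2P\le 3N/4+2P$ slots are ever in use, and the allocator has room. The collector uses $O(N)$ cells, which gives (3). Properties (1) and (4) are immediate from the code. The worst-case bound in (2) holds because the rate never exceeds $\kappa Q$.

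It remains to bound the expected time. By Lemma~\ref{lem:attempt}, given the execution before a cycle, the \emph{largest} rate in that cycle has expectation at most $\sum_i\kappa2^i4^{-i}\le2\kappa$. The first stage of a cycle needs at least $N$ steps. Calls that started earlier supply at most $P\kappa Q\le N/2$ of them, so at least $N/(2\kappa)$ calls start in every complete cycle.

Now fix $m$, and consider the cycles that begin after at least $m-N/4$ calls have been invoked. The $m$th call starts in one of them, since at most $N/4$ calls start in any cycle. At most $P$ invoked calls have not started, so it starts in one of the first $\kappa+1$ of them. Their beginnings are stopping times. Its expected rate is therefore at most $2\kappa(\kappa+1)=O(1)$. \qed

\section{Reference Counting}\label{sec:rc}

A collector is \emph{cascading} if it reclaims an object as follows. Some process learns that the object is unreferenced. In a later instruction, that process reads the object's fields in order to drop the references in them, and we say it \emph{opens} the object. An object occupies space until it is opened. No process learns that an object is unreferenced until all objects pointing to it have been opened. The collector may use any primitives, postpone work, and pass work between processes.

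\paragraph{Proof of Result~\ref{res:rc}.}
The adversary proceeds in \emph{ticks}, in each of which every process with a pending operation executes one instruction. If $x$ points to $y$, then $y$ is opened in a later tick than $x$. So a dead list loses at most one object per tick.

Let $M=\lfloor L/2\rfloor$. In a \emph{phase}, every process repeatedly creates an object and prepends it to a private list, until $M$ prepends have begun in total. All $P$ processes are busy in every one of these ticks. The processes then finish their current prepends. One after another, they splice their lists onto a field of the root and clear their other references. Finally the field is set to null, leaving a dead list of $M$ objects. This ending takes $O(Pu)$ ticks. A phase has $O(L)$ operations, and at most $M+1\le L$ objects are ever live.

The expected number of ticks in $j$ phases is $O(j(tL/P+Pu))$. Since $L\ge P^2u$, this is at most $\gamma jtL/P$ for a constant $\gamma$. Take $j=\lfloor P/(4\gamma t)\rfloor$, so that it is at most $L/4$. Each of the $j$ lists then retains at least $M-L/4=\Omega(L)$ objects in expectation. If $j\ge1$, the total is $\Omega(PL/t)$. If $j=0$, then $P/t=O(1)$ and a single live list suffices. \qed

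\section{Parallel Reachability}\label{sec:reach}

Breadth-first search (BFS) keeps $Q$ processors busy when it has few layers. A \emph{shortcut} is an added edge $(u,v)$ such that $u$ already reaches $v$. We add shortcuts to reduce the number of layers, but only in parts of the graph that the search enters.

\paragraph{Related work.}
Partitioning around a random pivot comes from algorithms for strongly connected components~\cite{CFHP03}. Fineman~\cite{Fineman18} showed that it also shortens paths, and parallelized it using searches of random bounded radius. Lemma~\ref{lem:spare} and the analysis of segments in Lemma~\ref{lem:shortcut} are his arguments. Batches of doubling size appear there and in~\cite{BGSS16}. Later algorithms reduce the depth further~\cite{JLS19,ABPS26}, and their work bounds also have polylogarithmic factors in $n$. What we add is an overhead of only $O(\log Q)$, and the peeling step that confines this overhead to a small part of the graph.

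\paragraph{Primitives.}
We may assume that $Q$ is a power of two. Prefix sums, filtering and load balancing on $W$ items take $O(W+Q^2)$ work. Items whose keys are $O(1)$ addresses can be grouped by key in $O(W+Q^3)$ work, as follows. A concurrent write renames each address to the index of an item containing it. If $W<Q^2$, one processor sorts the items. Otherwise we use $O(1)$ passes of radix sort, with $\lceil\sqrt W\rceil=O(W/Q)$ counters per processor. So one layer of a search costs $O(Q^3)$ plus a constant per item handled.

All graphs below have out-degree at most two, not counting shortcuts. Let $\nu(v,F,D)$ be the number of nodes within distance $D$ of $v$ in $F$, in either direction, and let it be $0$ if $v\notin F$. Let $\lambda(F)$ be the number of nodes on a longest simple path of $F$. Considering $\min(\lambda(F),\rho)$ consecutive nodes of that path gives
\begin{equation}\label{eq:path}
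\min(\lambda(F),\rho)^2\le\sum_v\nu(v,F,\rho).
\end{equation}

\subsection{Splitting a Graph}

The procedure \op{split} takes a graph $H$ whose $m$ nodes have distinct names in $\{1,\dots,h\}$, and positive integers $B$, $\rho$ and $a\ge\rho$. Both $h$ and $\rho$ are powers of two. It draws $T=2^B-1$ independent uniform names $x_1,\dots,x_T$. Batch $b$ consists of the draws $2^b\le t<2^{b+1}$. All nodes start \emph{unclaimed}. For $b=0,\dots,B-1$:
\begin{enumerate}
\item Let $H_b$ be induced by the unclaimed nodes, and let $d_b$ be distance in $H_b$. Choose a uniform integer radius $R_b$ in the window $(a+(B-b-1)\rho,\;a+(B-b)\rho]$.
\item From all draws of the batch that lie in $H_b$, search $H_b$ forward and backward to distance $R_b$.
\item Go through the batch in order. A draw $x$ that names an unclaimed node becomes a \emph{pivot}, and claims
\[
\In(x)=\{u\text{ unclaimed}: d_b(u,x)\le R_b\},\qquad
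\Out(x)=\{u\text{ unclaimed}: d_b(x,u)\le R_b\}.
\]
\end{enumerate}
A pivot yields three \emph{pieces}: its \emph{upstream} piece $\In(x)\setminus\Out(x)$, its \emph{core} $\In(x)\cap\Out(x)$, and its \emph{downstream} piece $\Out(x)\setminus\In(x)$. The nodes that are never claimed induce one more piece, the \emph{remainder} $F$.

We order the pieces as follows. First come the upstream piece and then the core of each pivot, in the order of the draws. Next comes $F$. Last come the downstream pieces, in the reverse order of the draws. An edge is \emph{backward} if it leads to an earlier piece.

\begin{lemma}\label{lem:split}
The procedure \op{split} has the following properties.
\begin{enumerate}
\item[(a)] Its expected work is $O(m+B(a+B\rho)Q^3)+(TQ)^{O(1)}$.
\item[(b)] The expected number of backward edges is at most $24m/\rho$.
\item[(c)] For every $v$, $\E\,\nu(v,F,a)\le h/T$. Hence $\E\min(\lambda(F),\rho)\le h/\sqrt T$.
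\item[(d)] The downstream pieces have expected total size at most $m/2$.
\item[(e)] For every fixed set $S$ of nodes of $H$, the sets $\In(x)$ of the pivots $x\in S$ have expected total size at most $|S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{past} of a draw $t$ in batch $b$ consists of the earlier draws and $R_0,\dots,R_b$. Fix a node $v$. If $v$ is unclaimed before draw $t$, let $A_t(v)$ be the set of unclaimed nodes within $d_b$-distance $R_b$ of $v$, in either direction. Otherwise let $A_t(v)$ be empty. Given the past, draw $t$ claims $v$ with probability $p_t=|A_t(v)|/h$.

The unclaimed set, the graphs and the radii all shrink, so $p_t$ is nonincreasing. Since $v$ is claimed at most once, $\sum_{t\ge s}p_t$ has expectation at most $1$ given the past of $s$. For $\Lambda=\sum_tp_t$, it follows that
\[
\E\Lambda\le1,\qquad \E\Lambda^2\le2\,\E\sum_sp_s\sum_{t\ge s}p_t\le2 .
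\]

(a) Let $Z_b(v)$ be the number of draws in batch $b$ whose searches reach $v$. Given the past of draw $2^b$, it is binomial with mean $\mu_b=2^bp_{2^b}$. For $b\ge1$, this mean is at most twice the sum of $p_t$ over batch $b-1$. So $\sum_b\mu_b\le3\Lambda$, and
\[
\E\sum_bZ_b(v)^2\le\E\sum_b(\mu_b+\mu_b^2)\le\E(3\Lambda+9\Lambda^2)\le21 .
\]
The searches of a batch advance together, one layer at a time. Each node keeps an array of the searches of this batch that have reached it. In each layer we expand the new visits along their edges, compare each proposed visit with the entries of its node's array, remove duplicates by grouping, and rewrite the arrays that grow. The individual comparisons are load balanced. Over the batch, a node $v$ accounts for $O(Z_b(v)^2)$ work and an edge $(u,v)$ for $O((Z_b(u)+Z_b(v))^2)$. With at most $2m$ edges, the expected total over all batches is $O(m)$.

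There are at most $B(a+B\rho)$ layers, each with $O(Q^3)$ overhead. One processor determines the pivots from the arrays of the drawn nodes in $O(T^2)$ time. Each visited node then joins the earliest pivot in its array.

(b) Consider an edge $(u,v)$, and let $x$ be the first pivot to claim one of its ends. Suppose neither search from $x$ finds $u$ or $v$ at distance exactly $R_b$. Then $v\in\In(x)$ implies $u\in\In(x)$, and $u\in\Out(x)$ implies $v\in\Out(x)$. Thus if $v$ is upstream, so is $u$. If $v$ is in the core, then $u$ is upstream or in the core. If $u$ is downstream, so is $v$. These three facts show that the edge is not backward.

We now bound the probability that some search finds a given node $v$ at distance exactly its radius. The radius $R_b$ is independent of $H_b$ and of the draws of batch $b$, and takes any one value with probability at most $1/\rho$. Batch $0$ therefore contributes at most $2/\rho$. For $b\ge1$, the window of $R_b$ lies below $R_{b-1}$. So a draw can contribute only if it lies in $A_t(v)$ for every $t$ in batch $b-1$. Counting both directions, batch $b$ contributes at most $4/\rho$ times the expected sum of $p_t$ over batch $b-1$. The total is at most $6/\rho$. Each edge is thus backward with probability at most $12/\rho$.

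(c) We have $\nu(v,F,a)\le|A_T(v)|=hp_T\le h\Lambda/T$. The second bound follows from \eqref{eq:path} and Jensen's inequality.

(d) Condition on the past of draw $t$. Count the pairs $(u,v)$ of unclaimed nodes with $d_b(u,v)\le R_b<d_b(v,u)$. Summing over $v$ gives $h$ times the expected size of this draw's upstream piece. Summing over $u$ gives $h$ times the expected size of its downstream piece. So the two kinds of pieces have equal expected total size, and together they have at most $m$ nodes.

(e) In the same way, count the pairs $(u,v)$ of unclaimed nodes with $v\in S$ and $d_b(u,v)\le R_b$. Taking both sets to be empty when $x_t$ is not a pivot, we get
\[
\E\bigl[\mathbf 1_{x_t\in S}\,|\In(x_t)|\bigr]=\E\,|\Out(x_t)\cap S| .
\]
The sets $\Out(x_t)$ are disjoint, so the right sides sum to at most $|S|$.
\end{proof}

\subsection{Shortcutting a Region}

\begin{lemma}[\cite{Fineman18}]\label{lem:spare}
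Let a set $A$ be partitioned into $A^0,A^-,A^+$, and let ``spares'' be a relation on $A$. Suppose members of $A^0$ spare nothing. Suppose also that within $A^-$, and within $A^+$, no element spares itself and no two elements spare each other. Then a uniform element of $A$ spares at most $\frac34|A|$ elements in expectation.
\end{lemma}

\begin{proof}
The number of ordered pairs outside the relation is at least
\[
|A^0||A|+\tfrac12|A^-|^2+\tfrac12|A^+|^2\ge|A^0||A|+\tfrac14(|A|-|A^0|)^2\ge\tfrac14|A|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shortcut}
There is a constant $c_0$ and a procedure \op{shortcut} with the following property. Let $K\ge Q$ be a power of two, and let $H$ have $m\ge K^{c_0}$ nodes. With $O(m\log K)$ expected work and $K^{O(1)}\log m$ random bits, the procedure adds shortcuts to $H$. For every fixed simple path $\pi$ of $H$, the expected distance between its endpoints afterwards is $O(m/K)$.
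\end{lemma}

\begin{proof}
Let $h$ be the power of two in $[m,2m)$, and let $\rho=h/K^7$. The procedure has $k=k_1+k_2$ levels and starts from $H^0=H$. Level $j$ applies \op{split} to $H^{j-1}$. For each pivot $x$, it outputs shortcuts from $\In(x)$ to $x$ and from $x$ to $\Out(x)$. It then deletes the cores and all edges between different pieces, leaving $H^j$. Later levels do not search the shortcuts.

The first $k_1=45\log K$ levels use $B_1=1+15\log K$ batches, so they make $T_1\ge K^{15}$ draws each. For the other levels, choose first $k_2$ and then $B_2\ge B_1$, both $O(\log K)$, so that
\[
(3/4)^{k_2}\le K^{-25},\qquad 2^{k_2}k_2/\sqrt{T_2}\le K^{-25},
\]
where $T_2=2^{B_2}-1$. Level $j$ uses $a_j=\rho+(k-j)B_2\rho$, so its radii lie in $(a_j,a_{j-1}]$. By Lemma~\ref{lem:split}(a), the expected work is $O(km+\rho K^3\log^4K)+K^{O(1)}$, which is $O(m\log K)$ for large $c_0$.

\emph{The first $k_1$ levels destroy long paths.}
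Fix $v$ and let $\nu_j=\nu(v,H^j,a_j)$. Condition on the past of a draw $t$ of level $j$, and on this draw claiming $v$. Its pivot $x$ is uniform in $A=A_t(v)$, and $|A|\le\nu_{j-1}$. Partition $A$ according to whether the pivot would put $v$ in its core, its downstream piece or its upstream piece. Say $x$ spares $u\in A$ if it would put $u$ and $v$ in the same piece and that piece is not the core.

In the downstream case, sparing requires $d_b(x,u)\le R_b<d_b(u,x)$. The upstream case is symmetric, so Lemma~\ref{lem:spare} applies. Since $a_j<R_b$, every node counted by $\nu_j$ lies in $A$ and is spared. Adding the case that $v$ stays unclaimed, Lemma~\ref{lem:split}(c) gives
\[
\E\nu_j\le\tfrac34\E\nu_{j-1}+h/T_1 .
\]
Hence $\E\nu_{k_1}\le5h/K^{15}$. By \eqref{eq:path} and Markov's inequality, $\lambda(H^{k_1})\ge\rho$ has probability at most $5/K$. This event contributes $O(m/K)$ to the expected distance.

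\emph{They cut $\pi$ into few runs.}
Put two nodes in the same \emph{class} if none of these levels separated them. The pieces of a pivot lie within one earlier class, so there are at most $3k_1T_1+1=O(K^{16})$ classes. Order the classes lexicographically by their pieces at successive levels. An edge to an earlier class was backward at the level that separated its ends. By Lemma~\ref{lem:split}(b), the expected number of such edges is $O(k_1m/\rho)=O(K^8)$.

A \emph{run} is a maximal subpath of $\pi$ within one class. Between two edges to earlier classes, $\pi$ has at most one run per class. So the expected number of runs is $O(K^{24})$. A run in a core is spanned by two shortcuts. Every other run is a path of $H^{k_1}$.

\emph{The last $k_2$ levels shorten each run.}
Condition on an outcome of the first levels with $\lambda(H^{k_1})<\rho$. No later search is cut short by its radius. Moreover, a path in $H_b$ between two unclaimed nodes has only unclaimed nodes, since a pivot that claimed one of its nodes would have claimed an endpoint. So each pivot claims exactly its ancestors and descendants in the graph induced by the unclaimed nodes.

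We follow one run as it breaks into \emph{segments}. The run itself is the segment of generation $0$. A segment $\sigma$ lies either among the unclaimed nodes or in one claimed piece. Let $\rel(\sigma)$ be the nodes of that set that reach $\sigma$, or are reached from it, within the set. It includes the nodes of $\sigma$. A segment in a claimed piece waits for the next level, where it is unclaimed again and has the same $\rel(\sigma)$.

Suppose $\sigma$ is unclaimed. A draw outside $\rel(\sigma)$ leaves $\sigma$ unclaimed and can only shrink $\rel(\sigma)$. A draw $x$ inside $\rel(\sigma)$ is uniform in it, and there are three cases.
\begin{itemize}
\item If $x$ reaches $\sigma$ and is reached from it, then two shortcuts through $x$ span $\sigma$. The segment has no children.
\item If $x$ only reaches $\sigma$, then a suffix of $\sigma$ goes to the downstream piece and the prefix stays unclaimed. The nonempty parts are the children of $\sigma$.
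\item If $x$ is only reached from $\sigma$, the situation is symmetric.
\end{itemize}
The children's sets $\rel$ are disjoint subsets of $\rel(\sigma)$. Say $x$ spares their members. Consider two nodes $x,u$ of the second kind. A pivot of this kind spares no node that reaches it, including itself. So if $x$ and $u$ spare each other, neither reaches the other. Then $u$ must reach the prefix left by $x$, which means that it reaches an earlier node of $\sigma$ than $x$ does. The same holds with $x$ and $u$ exchanged, a contradiction. Lemma~\ref{lem:spare} therefore applies. By induction, the sets $\rel$ of generation $g$, taken when the segments are formed, have expected total size at most $(3/4)^gh$.

Stop following a segment when it is spanned, when it is unclaimed at the end of a level, or when it has generation $k_2$. A segment still followed after $j$ of these levels has generation at least $j$. So the run ends up partitioned into at most $2^{k_2}$ stopped segments. Those of the second type lie in a remainder. Each has at most $\lambda^*$ nodes, where $\lambda^*$ is the largest $\lambda(F)$ over the last $k_2$ levels. By Lemma~\ref{lem:split}(c), $\E\lambda^*\le k_2h/\sqrt{T_2}$. The expected distance across the run is thus at most
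\[
2^{k_2}\bigl(3+k_2h/\sqrt{T_2}\bigr)+(3/4)^{k_2}h=O(h/K^{25})
\]
for large $c_0$. This holds for every outcome we conditioned on. Multiplying by the expected number of runs gives $O(m/K)$.
\end{proof}

\subsection{Peeling and Searching}

Let $G$ be the input graph and let $h$ be the power of two in $[n,2n)$. Set
\[
a=\rho=h/Q^7,\qquad B=1+54\log Q,\qquad k=19\log Q,\qquad K=Q^{19}.
\]
The algorithm has two parts.
\begin{description}
\item[Peel.] Let $G_0=G$. For $j=0,\dots,k-1$, apply \op{split} to $G_j$. Call each set $\In(x)$ a \emph{region}, and call the remainder $F_j$. Let $G_{j+1}$ be induced by the union of the downstream pieces.
\item[Search.] Run BFS from the sources. When it first visits a region with at least $K^{c_0}$ nodes, pause and apply \op{shortcut} to the subgraph induced by the region, using fresh random bits. Add the shortcuts before expanding any node of the region.
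\end{description}

\paragraph{Proof of Result~\ref{res:reach}.}
Shortcuts do not change reachability, so the output is always correct. We bound the work of peeling, of shortcutting, and of the BFS.

By Lemma~\ref{lem:split}(d), $\E|G_j|\le n/2^j$. By Lemma~\ref{lem:split}(a), peeling has expected work $O(n+kB^2\rho Q^3)+Q^{O(1)}=O(n)$.

Let $S$ be the set of reachable nodes. Every node of a region reaches its pivot, so the BFS enters a region only if its pivot is in $S$. Apply Lemma~\ref{lem:split}(e) to $S\cap G_j$, conditioned on $G_j$. The regions entered have expected total size at most
\[
\sum_j\E|S\cap G_j|\le\sum_j\min(\ell,n/2^j)=O(\ell\log(2n/\ell)).
\]
Which regions are entered depends only on the peeling. By Lemma~\ref{lem:shortcut}, shortcutting has expected work $O(\ell\log(2n/\ell)\log Q)$. This also bounds the expected number of shortcuts.

The BFS does constant work per node, edge and shortcut, plus $O(Q^3)$ per layer. It remains to show that it has $O(n/Q^3)$ layers in expectation. A shortcut has both ends in one region, so we may analyze the BFS as though all large regions had been shortcut in advance.

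Fix a simple path $\pi$ of $G$. Order the parts of $G$ as follows: the regions of $G_0$ in the order of their pivots, then $F_0$, then the regions of $G_1$, then $F_1$, and so on, ending with $G_k$. An edge to an earlier part was backward in the call of \op{split} that first assigned one of its ends to a part. By Lemma~\ref{lem:split}(b), the expected number of such edges is at most $48n/\rho=O(Q^7)$. So there are more than $Q^{13}$ of them with probability $O(Q^{-6})$.

Otherwise, these edges cut $\pi$ into at most $Q^{13}+1$ stretches, and each stretch meets each part in at most one subpath. Condition on the peeling. By Lemma~\ref{lem:shortcut}, the expected distance across a stretch is at most
\[
Y=O(n/K)+(kT+k+1)(K^{c_0}+1)+\sum_{j<k}\lambda(F_j)+|G_k| .
\]
The first term covers the large regions. The second covers the small regions and the edges between parts. Since $\lambda(F_j)\le(h/\rho)\min(\lambda(F_j),\rho)$ and $T\ge Q^{54}$, Lemma~\ref{lem:split}(c) gives $\E\lambda(F_j)\le h/Q^{20}$. Also $\E|G_k|\le n/Q^{19}$. Hence $\E Y=O(n/Q^{19})$ for large $c$. The expected distance between the endpoints of $\pi$ is therefore at most
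\[
(Q^{13}+1)(\E Y+1)+O(Q^{-6})\,n=O(n/Q^6).
\]

Now fix a BFS forest of the original graph, rooted at the sources, and let $D=\lceil n/Q^3\rceil$. While the forest has depth greater than $D$, take a deepest node, call its ancestor $D$ levels up a \emph{landmark}, and delete that ancestor's subtree. Each deletion removes more than $D$ nodes, so there are at most $Q^3$ landmarks. Every reachable node is at distance at most $D$ from a source or a landmark. The depth of our BFS is thus at most $D$ plus the sum of the distances from the sources to the landmarks. Applying the bound above to the forest path of each landmark, the expected depth is $O(D+Q^3\cdot n/Q^6)=O(n/Q^3)$. This proves (1).

Apart from $O(1)$ tables of size $O(n)$, we allocate each array consecutively and charge its size to the work that fills it, which gives (2). There are $k$ calls of \op{split} in the peeling and at most $kT=Q^{O(1)}$ calls of \op{shortcut}. Each uses $Q^{O(1)}\log n$ random bits, which gives (3). \qed

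\section{Conclusion}

Cascading reference counts pay a factor of $P$ in space for constant time, and the known bound for parallel tracing pays the same factor on deep heaps. We have shown that garbage collection itself does not require it. For fixed-size objects and a known bound on live data, a wait-free collector with expected constant time needs only a factor of $O(\log P\log\log P)$, plus an additive polynomial in $P$.

We do not know whether the remaining factor is necessary. It enters Section~\ref{sec:heap} only through Result~\ref{res:reach}, so improving the work there to $O(n)$ for all $\ell$ would give $O(L)+P^{O(1)}$ space. Reducing the additive term to about $P^2$, and removing the randomization, are also open.

\begin{thebibliography}{99}\small
\bibitem{ABW21} D. Anderson, G. E. Blelloch, and Y. Wei. Concurrent deferred reference counting with constant-time overhead. In \emph{PLDI}, 2021.
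\bibitem{ABPS26} V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: Near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.
\bibitem{AH90} J. Aspnes and M. Herlihy. Fast randomized consensus using shared memory. \emph{J. Algorithms}, 11(3), 1990.
\bibitem{Baker78} H. G. Baker. List processing in real time on a serial computer. \emph{Commun. ACM}, 21(4), 1978.
\bibitem{BP10} K. Barabash and E. Petrank. Tracing garbage collection on highly parallel platforms. In \emph{ISMM}, 2010.
\bibitem{BC99} G. E. Blelloch and P. Cheng. On bounding time and space for multiprocessor garbage collection. In \emph{PLDI}, 1999.
\bibitem{BGSS16} G. E. Blelloch, Y. Gu, J. Shun, and Y. Sun. Parallelism in randomized incremental algorithms. In \emph{SPAA}, 2016.
\bibitem{BW20alloc} G. E. Blelloch and Y. Wei. Concurrent fixed-size allocation and free in constant time. arXiv:2008.04296, 2020.
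\bibitem{BW20rc} G. E. Blelloch and Y. Wei. Concurrent reference counting and resource management in wait-free constant time. arXiv:2002.07053, 2020.
\bibitem{BW20llsc} G. E. Blelloch and Y. Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. In \emph{DISC}, 2020. arXiv:1911.09671.
\bibitem{Boehm04} H.-J. Boehm. The space cost of lazy reference counting. In \emph{POPL}, 2004.
\bibitem{BR91} G. Bracha and O. Rachman. Randomized consensus in expected $O(n^2\log n)$ operations. In \emph{WDAG}, 1991.
\bibitem{CP15} N. Cohen and E. Petrank. Automatic memory reclamation for lock-free data structures. In \emph{OOPSLA}, 2015.
\bibitem{CFHP03} D. Coppersmith, L. Fleischer, B. Hendrickson, and A. P{\i}nar. A divide-and-conquer algorithm for identifying strongly connected components. Technical report, 2003.
\bibitem{Fineman18} J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. In \emph{STOC}, 2018. arXiv:1711.01700.
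\bibitem{HM92} M. Herlihy and J. E. B. Moss. Lock-free garbage collection for multiprocessors. \emph{IEEE Trans. Parallel Distrib. Syst.}, 3(3), 1992.
\bibitem{HW90} M. Herlihy and J. M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM TOPLAS}, 12(3), 1990.
\bibitem{JLS19} A. Jambulapati, Y. P. Liu, and A. Sidford. Parallel reachability in almost linear work and square root depth. In \emph{FOCS}, 2019.
\bibitem{KS92} P. C. Kanellakis and A. A. Shvartsman. Efficient parallel algorithms can be made robust. \emph{Distributed Computing}, 5(4), 1992.
\bibitem{Siebert08} F. Siebert. Limits of parallel marking garbage collection. In \emph{ISMM}, 2008.
\bibitem{Weiz63} J. Weizenbaum. Symmetric list processor. \emph{Commun. ACM}, 6(9), 1963.
\end{thebibliography}

\end{document}
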